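# Resolution-Independent Convergence of Gromov–Wasserstein Solvers near Isometries and Fracture Assemblies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable Gromov–Wasserstein (GW) solvers repeat an optimal transport step, and their general guarantees stop at approximate stationarity. We prove a recovery guarantee for the balanced problem. Fix a shape, such as a closed connected Riemannian manifold with a fully supported density, or any compactly supported Euclidean measure with cost $|x-x'|^p$, $p>1$. For any two inputs within GW distance $\eta$ of this shape, the iteration started below a fixed distortion level has distortion at most $C(\theta^t+\eta)$ after $t$ steps, with $\theta<1$. A fixed number of random landmarks provides such a start with probability bounded below when $\eta$ is small. The constants depend on the shape but not on the number of points. We identify the optimal rate through an operator on divergence-free vector fields; the other constants are not explicit. The analysis covers difference-of-convex solvers with $C^1$ convex features. For fracture matching, it gives local linear convergence exactly when the fragments cannot slide infinitesimally. For $K$ uniformly interlocking solid fragments in dimension $d\ge2$, the asymptotic number of iterations per digit is $\Theta(K^{4/d})$ with the existing polynomial factorization and $\Theta(K^{2/d})$ without its convex block.

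## 1 Introduction

Gromov–Wasserstein matching looks for a coupling that preserves pairwise distances (Mémoli, 2011). It is NP-hard (see Breitung et al., 2026), so large instances are handled by local methods. The classical method linearizes the objective and solves an optimal transport (OT) problem (Gold & Rangarajan, 1996; Peyré et al., 2016). Houry, Genans, Feydy & Vialard (2026), cited below as HGFV, add a convex block that guarantees descent for indefinite kernels. They combine their solver with landmarks, random restarts and multiscaling, and use it to match fractured objects to their templates.

The available theory concerns critical points. HGFV reach a $\delta$-critical plan in $O(\delta^{-2})$ outer iterations. Related bounds are given by Rioux et al. (2024), Houry, Feydy & Vialard (2026) and Marks et al. (2026). Global guarantees are known under strong regularization (Rioux et al., 2024), and for dedicated algorithms in low Euclidean dimension (Ryner et al., 2023; Soubrier et al., 2026). Error bounds for a fixed finite instance (Li et al., 2023) have constants that depend on that instance.

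These results leave open the basic use case. Given two scans of the same object, does the local solver find the correspondence, and does its behavior deteriorate as the scans are refined? Refinement could create spurious critical plans or shrink the basin of attraction. Landmark and multiscale initializations rely on this not happening.

**Contribution.** We answer this question for balanced matching, for shapes satisfying the two conditions of Definition 1.

- Near the true matching, a solver step acts as an explicit compact operator on divergence-free fields (Theorem 1). No regularity of the measure or of OT maps is needed.
- For unfractured shapes, distortion controls the distance to the isometries linearly (Theorem 2). If the cost vanishes exactly on the diagonal, or the solver uses a difference-of-convex factorization, then low-distortion plans converge linearly to the noise level, uniformly over discretizations (Theorem 3). Continuous symmetries are allowed.
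- In the same setting, random landmarks remove the initialization hypothesis with probability bounded below (Theorem 4).
- For Euclidean fractures, we characterize local linear convergence (Theorem 5). For uniformly interlocking solids, we determine how its rate depends on the number of fragments (Theorem 6).

Several ingredients have precedents. The Helmholtz projection is the linearization of polar factorization (Brenier, 1991). Tangential rigid motions govern the local behavior of iterative closest points (Gelfand & Guibas, 2004; Pottmann et al., 2006) and the Korn inequality of Desvillettes & Villani (2002). For inner-product and squared Euclidean costs, comparisons between distortion and Procrustes error follow from matrix algebra (Arias-Castro et al., 2020; Zhang et al., 2024). Our main tool is the superposition principle (Ambrosio et al., 2008). We use it both to build competing couplings and to turn infinitesimal symmetries into exact ones.

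**Notations.** We write $\Pi(\alpha,\beta)$ for the set of couplings, $\Pi=\Pi(\alpha,\alpha)$, and $\iota\in\Pi$ for the identity plan. For a feature map $A$, we set $A[\pi]=\int A\,d\pi$. The displacement size and mean displacement of $\pi\in\Pi$ are
$$\delta(\pi)=\Big(\int|y-x|^2d\pi\Big)^{1/2},\qquad v_\pi(x)=\mathbb E_\pi[\,y-x\mid x\,].$$
Unmarked norms of vector fields are in $L^2(\alpha)$, so $\|v_\pi\|\le\delta(\pi)$. A *rigid field* is an affine vector field with skew-symmetric gradient. The constant $C$ may change from line to line.

## 2 Matching Solvers on Noisy Shapes

We distinguish the underlying object from the data given to the solver. The object is described in coordinates where the true matching is the identity.

**Definition 1 (Shape).** A shape consists of a probability measure $\alpha$ with compact support $\mathcal X\subset\mathbb R^d$, a Borel partition of $\mathcal X$ into fragments $C_1,\dots,C_K$, and a symmetric locally Lipschitz cost $c$ on $\mathbb R^d\times\mathbb R^d$, such that:

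**(H1)** $c$ is differentiable at $\alpha\otimes\alpha$-almost every point;

**(H2)** for some $\lambda>0$, all $k$ and all $y,y'\in\mathcal X$,
$$\int_{C_k}\big(c(y,z)-c(y',z)\big)^2d\alpha(z)\ge\lambda|y-y'|^2 .$$

Condition (H2) says that a point can be located from its costs to any fragment. Ordinary GW corresponds to $K=1$.

**Proposition 1.** *Let $f$ be $C^1$ on $[0,\infty)$, with $f(0)=0$ and $f'>0$ on $(0,\infty)$. The following are shapes.*

*(a) The cost is $f(|x-x'|)$, no restriction $\alpha|_{C_k}$ is concentrated on a hyperplane, and either $f'(0)=0$ or $\alpha$ has no atoms.*

*(b) $K=1$, $\mathcal X$ is a closed connected Riemannian manifold smoothly embedded in $\mathbb R^d$, $\alpha$ has a density and full support, and $c$ is a suitable extension of $f(d_{\mathcal X})$.*

When $K=1$, the hyperplane condition is met by working in the affine hull of $\mathcal X$. Case (a) thus includes solids, surfaces and fractals.

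Let $w(x,x')$ equal $1$ if $x,x'$ lie in the same fragment, and $0$ otherwise. Define
$$Q(\rho,\pi)=\iint w(x,x')\big(c(y,y')-c(x,x')\big)^2d\rho(x,y)\,d\pi(x',y'),\qquad \operatorname{dis}(\pi)=Q(\pi,\pi)^{1/2}.$$
For $c=|x-x'|^2$ and $K>1$, this is the fracture energy of HGFV.

**The iteration.** Let $A(x,y)=A_k(x,y)$ for $x\in C_k$, where each $A_k$ is a Hilbert-valued $C^1$ map on $\mathbb R^d\times\mathbb R^d$. We study
$$\pi_{t+1}\in\operatorname*{argmin}_{\rho\in\Pi}J_{\pi_t}(\rho),\qquad J_\pi(\rho)=Q(\rho,\pi)+\tfrac12\|A[\rho-\pi]\|^2. \tag{1}$$
The minimum exists because $\Pi$ is weakly compact, the first marginal is fixed, and the integrands are continuous in $y$.

For $A=0$, this is the classical OT iteration. If $Q(\pi,\pi)=\|A[\pi]\|^2-\|B[\pi]\|^2$, then up to a constant
$$J_\pi(\rho)=\tfrac12\|A[\rho]\|^2-\langle B[\pi],B[\rho]\rangle ,$$
so (1) is the outer iteration of HGFV. No smoothness of $B$ is required. To exclude local oscillations, we use the following condition.

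**(H3)** Either (i) $Q(\chi,\chi)\le\|A[\chi]\|^2$ for every difference $\chi$ of two plans in $\Pi$, or (ii) $K=1$ and, on $\mathcal X\times\mathcal X$, $c$ vanishes exactly on the diagonal.

Every factorization satisfies (i). The unfractured shapes of Proposition 1 satisfy (ii), so for them $A=0$ is allowed even when the cost is not of negative type.

**The data.** The solver receives standard Borel probability spaces with symmetric costs, $(\tilde{\mathcal X},\tilde\alpha,\tilde c_X)$ and $(\tilde{\mathcal Y},\tilde\beta,\tilde c_Y)$. It also receives fragment labels on the source and features $\tilde A$. These define $\tilde Q$, $\tilde J$ and $\operatorname{dis}$ as above.

**Definition 2 (Noise level).** The data are $\eta$-close to the shape if there are a label-preserving $\gamma_X\in\Pi(\tilde\alpha,\alpha)$ and a $\gamma_Y\in\Pi(\tilde\beta,\alpha)$ such that
$$\|w\,(\tilde c_X-c)\|_{L^2(\gamma_X\otimes\gamma_X)}\le\eta,\qquad \|\tilde c_Y-c\|_{L^2(\gamma_Y\otimes\gamma_Y)}\le\eta,$$
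and $\|\tilde A(\tilde x,\tilde y)-A(x,y)\|\le a_X(\tilde x,x)+a_Y(\tilde y,y)$ for some functions with $\int a_X\,d\gamma_X+\int a_Y\,d\gamma_Y\le\eta$.

For $K=1$ and $A=\tilde A=0$, this only asks that each input have a coupling of distortion at most $\eta$ with the shape. The inputs may be meshes, graphs or noisy distance matrices. For Euclidean clouds in a fixed ball that use the cost and features of the shape, $\eta$ is at most a constant times the label-preserving $W_2$ error.

A *run* is a sequence in $\Pi(\tilde\alpha,\tilde\beta)$ in which $\tilde\pi_{t+1}$ minimizes $\tilde J_{\tilde\pi_t}+\varepsilon\,\mathrm{KL}(\cdot\,\|\,\tilde\alpha\otimes\tilde\beta)$ up to an additive error $\tau$. We allow $0\le\varepsilon\le1/2$ and set
$$\bar\eta=\eta+\sqrt\tau+\sqrt{\varepsilon\log(1/\varepsilon)},$$
where the last term is zero if $\varepsilon=0$.

The *lift* of $\tilde\pi$ is the plan $\pi\in\Pi$ obtained by gluing $\gamma_X$, $\tilde\pi$ and $\gamma_Y$. We call $\pi^+\in\Pi$ a *$\zeta$-step* from $\pi$ if
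$$J_\pi(\pi^+)^{1/2}\le\min_\Pi J_\pi^{1/2}+\zeta .$$

**Lemma 1.** *The lifts of a run form a sequence of $C\bar\eta$-steps, where $C$ depends only on the shape and $A$. Moreover, $|\operatorname{dis}(\tilde\pi)-\operatorname{dis}(\pi)|\le2\eta$ for every plan and its lift.*

All discretizations can therefore be analyzed together, as inexact iterations on one space.

## 3 An Explicit Linearization of the Solver

The first-order directions allowed by the marginal constraints are the divergence-free fields
$$\mathcal V=\Big\{v\in L^2(\alpha;\mathbb R^d):\ \int\nabla\varphi\cdot v\,d\alpha=0\ \text{ for all }\varphi\in C_c^\infty(\mathbb R^d)\Big\}.$$
For a uniform solid, this includes tangency to the boundary. With the gradients of $c$ evaluated at $(x,x')$ and double integrals taken against $\alpha\otimes\alpha$, define
$$M(u,v)=\iint w\,(\nabla_1c\cdot u(x))(\nabla_1c\cdot v(x)),\qquad N(u,v)=\iint w\,(\nabla_1c\cdot u(x))(\nabla_2c\cdot v(x')),$$
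and $\dot Av=\int\nabla_yA(x,x)\,v(x)\,d\alpha(x)$. We equip $\mathcal V$ with an inner product and an operator $T$ given by
$$\langle u,v\rangle_*=M(u,v)+\tfrac12\langle\dot Au,\dot Av\rangle,\qquad \langle Tu,v\rangle_*=\tfrac12\langle\dot Au,\dot Av\rangle-N(u,v). \tag{2}$$
The *sliding fields* are those that preserve costs within fragments to first order:
$$\mathcal Z=\{v\in\mathcal V:\ w\,(\nabla_1c\cdot v(x)+\nabla_2c\cdot v(x'))=0\ \text{ almost everywhere}\}.$$

**Proposition 2.** *On $\mathcal V$, the norm $\|\cdot\|_*$ is equivalent to the $L^2(\alpha)$ norm. The operator $T$ is compact and self-adjoint, with spectrum in $[-1,1]$ and $\ker(I-T)=\mathcal Z$. Under (H3), $-1$ is not an eigenvalue.*

Let $s_n\to0$ be positive. Plans $\pi_n\in\Pi$ have *weak tangent* $u$ at scale $s_n$ if $\delta(\pi_n)=O(s_n)$ and $v_{\pi_n}/s_n\rightharpoonup u$ in $L^2(\alpha)$. They have *strong tangent* $u$ if
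$$\int\Big|\frac{y-x}{s_n}-u(x)\Big|^2d\pi_n\longrightarrow0 .$$
A strong tangent is also a weak tangent.

**Theorem 1 (Linearization).** *For any shape, let $\pi_n$ have weak tangent $u$ at scale $s_n$, and let $\pi_n^+$ be an $o(s_n)$-step from $\pi_n$. Then $u\in\mathcal V$, and $\pi_n^+$ has strong tangent $Tu$.*

The initial plans may split mass or oscillate. After one step, they are concentrated to first order on the graph of $x\mapsto x+s_nTu(x)$.

Comparing $\pi_n^+$ only with the true plan $\iota$ would give $\|v\|_*\le2\|Tu\|_*$ for its tangent $v$. This does not prove contraction even for a triangle, as the example in Section 4 shows. We remove the factor $2$ by comparing with measure-preserving flows.

## 4 Convergence to Isometries

In this section $K=1$. Let $G$ be the group of homeomorphisms of $\mathcal X$ that preserve $\alpha$ and $c$. We call them isometries, and set
$$\operatorname{dist}(\pi)=\min_{S\in G}\Big(\int|y-Sx|^2d\pi\Big)^{1/2}.$$
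The central fact is that the flow of a sliding field consists of exact isometries. The eigenvalue $1$ of $T$ therefore only describes motion along the solution set.

**Theorem 2 (Rigidity).** *For every shape with $K=1$, there is $C$ such that*
$$C^{-1}\operatorname{dis}(\pi)\le\operatorname{dist}(\pi)\le C\operatorname{dis}(\pi)\qquad\text{for all }\pi\in\Pi .$$

For $S\in G$, let $T_S$ be the operator (2) for the features $A_S(x,y)=A(S^{-1}x,y)$. Let $\theta_S$ be its norm on the orthogonal complement of $\mathcal Z$, and let $\theta_*=\sup_S\theta_S$. When $A=0$, all these operators coincide.

**Theorem 3 (Convergence at every resolution).** *Consider a shape with $K=1$ and assume (H3). Then $\theta_*<1$. For every $\theta\in(\theta_*,1)$ there are $r,C>0$, depending only on the shape, $A$ and $\theta$, such that every run with $\bar\eta\le r$ and $\operatorname{dis}(\tilde\pi_0)\le r$ satisfies*
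$$\operatorname{dis}(\tilde\pi_t)+\operatorname{dist}(\pi_t)\le C\big(\theta^t\operatorname{dis}(\tilde\pi_0)+\bar\eta\big)\qquad\text{for all }t\ge0. \tag{3}$$
*No such estimate holds with $0<\theta<\theta_*$, even for exact data and exact steps.*

In particular, when $\bar\eta\le r$, no fixed point of the solver has distortion in $(C\bar\eta,r]$. The upper end of this gap stays fixed as the resolution grows.

**Random landmarks.** Draw $m$ independent pairs $(\tilde x_j,\tilde y_j)\sim\tilde\alpha\otimes\tilde\beta$, using no information about the correspondence. Let $\tilde\pi_0$ solve, with the same $\varepsilon$ and $\tau$, the OT problem with cost
$$\frac1m\sum_{j=1}^m\big(\tilde c_X(\tilde x,\tilde x_j)-\tilde c_Y(\tilde y,\tilde y_j)\big)^2. \tag{4}$$

**Theorem 4 (Global recovery).** *Consider a shape with $K=1$, assume (H3), and fix $\theta\in(\theta_*,1)$. There are $m$, $p_0>0$ and $C$, depending only on the shape, $A$ and $\theta$, such that for data of any noise level, with probability at least $p_0$, the run initialized by (4) satisfies*
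$$\operatorname{dis}(\tilde\pi_t)+\operatorname{dist}(\pi_t)\le C(\theta^t+\bar\eta)\qquad\text{for all }t\ge0 .$$

For $0<\bar\eta<1/2$, the best of $O(\log(1/p))$ runs of length $O(\log(1/\bar\eta))$ thus has error $O(\bar\eta)$ with probability at least $1-p$.

Now take $A=0$, exact OT solves, and the shape itself as source. An arbitrary target at GW distance $\Delta>0$ is then $O(\Delta)$-close. Hence the classical iteration with restarts approximates the GW distance from a fixed shape to an arbitrary space within a factor that depends only on the shape.

**Practical example: planar domains.** Let $\alpha$ be uniform on a bounded, simply connected Lipschitz domain that is centered, has covariance $\sigma^2I$, and is not a disc. Take $c=\langle x,x'\rangle$ and $A=0$. Condition (H3)(i) holds because $Q(\chi,\chi)=-2\|\int xy^\top d\chi\|^2$.

For $v\in\mathcal V$ the matrix $\int vx^\top d\alpha$ is skew, which gives
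$$M(v,v)=\sigma^2\|v\|^2,\qquad N(v,v)=-\tfrac12\langle x^\perp,v\rangle^2 .$$
Here $\mathcal V=\{\nabla^\perp\psi:\psi\in H_0^1\}$, so
$$\theta_*=\frac{\|P_{\mathcal V}\,x^\perp\|^2}{\|x^\perp\|^2}=\frac{\sup_{\psi\in H^1_0\setminus\{0\}}4(\int\psi)^2/\int|\nabla\psi|^2}{\int|x|^2}.$$
This is Saint-Venant's torsional rigidity divided by the polar moment of inertia. Their classical values give $\theta_*=3/5$ for an equilateral triangle and $\theta_*\approx0.84$ for a square.

## 5 Application to Fracture Matching

When $K>1$, a flow can carry points across cracks. Sliding fields then need not generate exact solutions, and they become the obstruction to convergence.

**Theorem 5 (Sliding dichotomy).** *Consider a shape as in Proposition 1(a), and assume (H3)(i). Then $\mathcal Z$ consists of the fields in $\mathcal V$ that are rigid on each fragment.*

*(i) If $\mathcal Z=\{0\}$, then $\theta_*:=\|T\|<1$. For every $\theta\in(\theta_*,1)$ there are $r,C>0$, depending only on the shape, $A$ and $\theta$, such that every run with $\bar\eta\le r$ and $\delta(\pi_0)\le r$ satisfies*
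$$\delta(\pi_t)\le C\big(\theta^t\delta(\pi_0)+\bar\eta\big). \tag{5}$$

*(ii) If $\mathcal Z\ne\{0\}$, then (5) fails for every $\theta<1$, even with $\bar\eta=0$. Moreover, there are maps $R_s$, each a rigid motion on every fragment, such that as $s\downarrow0$,*
$$\|R_s-\mathrm{id}\|=s+o(s),\qquad W_2\big((R_s)_\#\alpha,\alpha\big)=o(s).$$

In case (ii), two placements at distance about $s$ produce template measures at distance $o(s)$. No estimator can then recover the placement with an error proportional to the noise, uniformly over these instances.

For example, cut $[-1,1]^2$ along its diagonals. The field $\nabla^\perp(1-\max(|x_1|,|x_2|))$ lies in $\mathcal V$ and is constant on each triangle, so this fracture falls in case (ii).

**Many fragments.** Let $d\ge2$ and $c=|x-x'|^2$, and let $\alpha$ be Lebesgue measure on a set $\mathcal X$ of volume one. Write $C_0=\mathbb R^d\setminus\mathcal X$, and fix $\kappa\in(0,1)$ and $h\in(0,1]$.

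A *lock* between $C_j$ and $C_k$ is a ball $U\subset C_j\cup C_k$ of radius at least $\kappa h$ such that
$$\sup_{0\ne\varphi\in C_c^\infty(U)}\frac{\int_{C_k}\omega\cdot\nabla\varphi\,dx}{\|\nabla\varphi\|_{L^2(U)}}\ge\kappa\|\omega\|_{L^2(U)}\quad\text{for every rigid field }\omega. \tag{6}$$
For a Lipschitz interface, the numerator is the flux of $\omega$ weighted by $\varphi$. Inequality (6) then holds with some constant exactly when no nonzero rigid field is tangent to the interface in $U$.

**Definition 3.** The fracture is *$\kappa$-interlocking at scale $h$* if:

1. $\mathcal X\subset B(0,1/\kappa)$, and $\mathcal X$ contains a ball of radius $\kappa$;
2. $B(x_k,\kappa h)\subset C_k\subset B(x_k,h)$ for some points $x_1,\dots,x_K$;
3. for every $x\in\mathbb R^d$, any two of $C_0,\dots,C_K$ that meet $B(x,h)$ are joined by a chain of at most $1/\kappa$ locks contained in $B(x,h/\kappa)$.

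Then $K\asymp h^{-d}$. A periodic jigsaw with a fixed knob satisfying (6) on every face, including the outer faces, is an example in which $\kappa$ does not depend on $h$.

**Theorem 6 (Dependence on the number of fragments).** *For a $\kappa$-interlocking fracture, $\mathcal Z=\{0\}$ and the conclusion of Theorem 5(i) holds for every $A$, without (H3). Moreover:*

*(i) If $A=0$, then $1-\theta_*\asymp K^{-2/d}$. Every choice of $A$ satisfies $1-\theta_*\le CK^{-2/d}$.*

*(ii) Suppose $A=\bigoplus_k\mathbf 1_{C_k}(x)\,a_k(x,y)$, where $\|\nabla_ya_k\|\le C_A$ on $\mathcal X\times\mathcal X$ and each $a_k$ has $2yy^\top$ among its blocks. Then $1-\theta_*\asymp K^{-4/d}$.*

*The constants in (i) and (ii) depend only on $d$, $\kappa$ and, in (ii), $C_A$. The constants $r,C$ in (5) may depend on the fracture.*

The weighted polynomial factorization of HGFV has the form (ii) when the input fragments lie in a fixed ball. Its convex block guarantees descent far from the solution, but it slows the final phase by a factor of order $K^{2/d}$. Removing it near the assembly gives the best order available to iterations of the form (1).

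## 6 Conclusion

Near an exact matching, balanced GW solvers are governed by a spectral problem on divergence-free fields. For the unfractured shapes of Theorem 3, this gives linear convergence to the noise level, with a basin and a rate that persist under refinement. For fractures, it identifies sliding as the obstruction and measures the local cost of the convex block.

The basin radius, the error constant and the landmark success probability come from compactness arguments and may be poor. We prove recovery up to a multiple of the noise, not exact optimality for the noisy instance. Unbalanced penalties and nonsmooth convex features are not covered.

## A Proofs

Let $L$ be a Lipschitz constant of $c$ in each variable, on an open ball containing $\mathcal X$. We write $e(\pi)=Q(\pi,\iota)$. By (H2),
$$\lambda\,\delta(\pi)^2\le e(\pi)\le L^2\delta(\pi)^2. \tag{7}$$

### A.1 Proofs of Section 2

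**Proof of Proposition 1.** In (a), $c$ is $C^1$ off the diagonal. It is differentiable on the diagonal if $f'(0)=0$, and the diagonal is null if $\alpha$ has no atoms.

In (b), compose $f(d_{\mathcal X})$ in each variable with a smooth retraction of a tubular neighborhood, and multiply by cutoffs equal to $1$ near $\mathcal X$. The extension is symmetric and Lipschitz. It is $C^1$ near each $(y,z)\in\mathcal X^2$ with $z\notin\{y\}\cup\operatorname{Cut}(y)$, and this exceptional set is null for every $y$. This proves (H1) in both cases.

Suppose (H2) fails for some $k$. Take pairs $y_n\ne y'_n$ for which the integral divided by $|y_n-y_n'|^2$ tends to zero. We may assume $y_n\to y$, $y_n'\to y'$ and $(y_n-y_n')/|y_n-y_n'|\to\nu$.

If $y\ne y'$, then $\alpha$-almost every $z\in C_k$ is equidistant from $y$ and $y'$. In (a), this puts $\alpha|_{C_k}$ on a hyperplane. In (b), it fails for $z$ near $y$.

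If $y=y'$, Fatou's lemma gives $\nabla_1c(y,z)\cdot\nu=0$ for almost every $z\in C_k\setminus\{y\}$. In (a), this is the hyperplane condition $(y-z)\cdot\nu=0$. In (b), $\nu$ is tangent to $\mathcal X$, and the derivative is nonzero on a neighborhood of $z=\exp_y(s\nu)$ for small $s>0$. Each case is a contradiction. ∎

**Proof of Lemma 1.** Say that $\tilde\rho$ and $\rho$ *correspond* if there are random variables with
$$(\tilde x,\tilde y)\sim\tilde\rho,\quad(x,y)\sim\rho,\quad(\tilde x,x)\sim\gamma_X,\quad(\tilde y,y)\sim\gamma_Y .$$
Gluing produces a corresponding plan in either direction. Given two corresponding pairs, take independent quadruples and apply Minkowski's inequality. This gives
$$|\tilde Q(\tilde\rho,\tilde\pi)^{1/2}-Q(\rho,\pi)^{1/2}|\le2\eta,\qquad\|\tilde A[\tilde\rho]-A[\rho]\|\le\eta .$$
The claim on distortions follows, as does
$$|\tilde J_{\tilde\pi}(\tilde\rho)^{1/2}-J_\pi(\rho)^{1/2}|\le3\eta. \tag{8}$$

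For $\varepsilon>0$ we use a block approximation, as in Carlier et al. (2017). Partition $\mathbb R^d$ into cubes of side $\sqrt\varepsilon$. Given $(x,y)\sim\rho$, resample $y$ from $\alpha$ conditioned on its cube, and call the new plan $\rho'\in\Pi$. Then $J_\pi(\rho')^{1/2}\le J_\pi(\rho)^{1/2}+C\sqrt\varepsilon$.

Let $\tilde\rho'$ be obtained from $\rho'$ by gluing. Its two coordinates are conditionally independent given the cube. Their mutual information $\mathrm{KL}(\tilde\rho'\|\tilde\alpha\otimes\tilde\beta)$ is therefore at most the logarithm of the number of cubes meeting $\mathcal X$, hence at most $C\log(1/\varepsilon)$. For $\varepsilon=0$, take $\rho'=\rho$.

Choose $\rho$ to minimize $J_{\pi_t}$. Since KL is nonnegative,
$$\tilde J_{\tilde\pi_t}(\tilde\pi_{t+1})\le\tilde J_{\tilde\pi_t}(\tilde\rho')+C\varepsilon\log(1/\varepsilon)+\tau .$$
Take square roots and apply (8) twice. ∎

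### A.2 Proofs of Section 3

Every sequence with $\delta(\pi_n)=O(s_n)$ has a subsequence with a weak tangent. Every weak tangent belongs to $\mathcal V$, because for $\varphi\in C_c^\infty$,
$$0=\int(\varphi(y)-\varphi(x))\,d\pi_n=\int\nabla\varphi\cdot v_{\pi_n}\,d\alpha+O(s_n^2).$$

For the converse we use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). Suppose a narrowly continuous curve of probability measures $\mu_s$ on $\mathbb R^d$ solves $\partial_s\mu_s+\operatorname{div}(v_s\mu_s)=0$ on a compact interval, for a Borel field with $\iint|v_s|^2d\mu_s\,ds<\infty$. Then there is a random absolutely continuous path $\gamma$ with $\dot\gamma(s)=v_s(\gamma(s))$ for almost every $s$, and $\gamma(s)\sim\mu_s$ for every $s$.

For $v\in\mathcal V$, apply this to the constant curve $\mu_s=\alpha$ on $[-1,1]$. The *flow plan* $\sigma_s^v\in\Pi$ is the law of $(\gamma(0),\gamma(s))$.

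**Lemma 2 (Flows).** *Let $v\in\mathcal V$.*

*(i) As $s\to0$, $(\gamma(s)-\gamma(0))/s\to v(\gamma(0))$ in $L^2$. Thus $\sigma^v_{s_n}$ has strong tangent $v$.*

*(ii) If $K=1$ and $\nabla_1c\cdot v(x)\pm\nabla_2c\cdot v(x')=0$ almost everywhere, then $Q(\sigma_s^v,\sigma_{\pm s}^v)=0$, with the same sign.*

*Proof.* The difference in (i) is the average of $v(\gamma(s'))-v(\gamma(0))$ over $s'$ between $0$ and $s$. Every $\gamma(s')$ has law $\alpha$. Hence, for bounded continuous $g$,
$$\|v(\gamma(s'))-v(\gamma(0))\|_{L^2}\le2\|v-g\|+\|g(\gamma(s'))-g(\gamma(0))\|_{L^2}.$$
The last term tends to zero with $s'$, and $\|v-g\|$ can be made arbitrarily small.

For (ii), take an independent copy $\gamma'$. The function $s\mapsto c(\gamma(s),\gamma'(\pm s))$ is absolutely continuous, and its argument has law $\alpha\otimes\alpha$ at every time. By (H1) and Fubini's theorem, almost surely the chain rule applies at almost every time and gives derivative zero. The function is therefore constant. ∎

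**Lemma 3 (Expansions).** *Let $\rho_n$ and $\pi_n$ have weak tangents $v$ and $u$ at scale $s_n$, and write $\xi=(y-x)/s_n$. Then:*

*(i) $Q(\rho_n,\pi_n)=e(\rho_n)+e(\pi_n)+2s_n^2N(v,u)+o(s_n^2)$.*

*(ii) If the tangent $v$ is strong, then $e(\rho_n)/s_n^2\to M(v,v)$. In general,*
$$e(\rho_n)/s_n^2\ge M(v,v)+\lambda\int|\xi-v(x)|^2d\rho_n-o(1).$$

*(iii) $A[\rho_n-\iota]/s_n\to\dot Av$ in norm.*

*Proof.* (i) Work under $\rho_n\otimes\pi_n$, and set $\xi'=(y'-x')/s_n$. Decompose
$$c(y,y')-c(x,x')=s_n(a+a'+b),$$
where $s_na=c(y,x')-c(x,x')$ and $s_na'=c(x,y')-c(x,x')$. The variables $\xi,\xi'$ are bounded in $L^2$, and $(x,x')$ always has law $\alpha\otimes\alpha$. By (H1),
$$a-\nabla_1c\cdot\xi\to0,\qquad a'-\nabla_2c\cdot\xi'\to0,\qquad b\to0\qquad\text{in probability}. \tag{9}$$

The Lipschitz bound gives $|b|\le2L\min(|\xi|,|\xi'|)$. Hence $b^2$, $|aa'|$ and $|(\nabla_1c\cdot\xi)(\nabla_2c\cdot\xi')|$ are all at most $4L^2|\xi||\xi'|$. By independence, this product is bounded in $L^2$, so it is uniformly integrable. Therefore $b\to0$ in $L^2$, and
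$$\mathbb E[waa']=N(v_{\rho_n}/s_n,\,v_{\pi_n}/s_n)+o(1).$$
The form $N$ has a bounded kernel and is thus compact, so the right side tends to $N(v,u)$. Finally, $s_n^2\,\mathbb E[wa^2]=e(\rho_n)$ and $s_n^2\,\mathbb E[wa'^2]=e(\pi_n)$.

(ii) Let $g=\nabla_1c(x,x')\cdot v(x)$, so that $\mathbb E[wg^2]=M(v,v)$. If the tangent is strong, then $|\xi|^2$ is uniformly integrable. Since $|a|\le L|\xi|$, (9) gives $a-g\to0$ in $L^2$. This proves the first claim.

In general, $a-\nabla_1c\cdot\xi$ is bounded in $L^2$ and tends to zero in probability, while $g$ has a fixed square-integrable law. Thus
$$\mathbb E[wag]=M(v_{\rho_n}/s_n,v)+o(1)=M(v,v)+o(1).$$
Glue $\rho_n$ and $\sigma_{s_n}^v$ along $x$ to obtain $(x,y,\hat y)$, independent of $x'$. Define $\hat a$ as $a$ with $\hat y$ in place of $y$. The strong case gives $\hat a-g\to0$ in $L^2$. Consequently,
$$\mathbb E[wa^2]=M(v,v)+\mathbb E[w(a-\hat a)^2]+o(1).$$
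By (H2), the middle term is at least $\lambda\,\mathbb E|y-\hat y|^2/s_n^2$. By Lemma 2(i), this equals $\lambda\,\mathbb E|\xi-v(x)|^2+o(1)$.

(iii) Let $\varpi$ be a bounded modulus of continuity of the maps $\nabla_yA_k$ on the convex hull of $\mathcal X\times\mathcal X$. Taylor's formula and the Cauchy–Schwarz inequality give
$$\big\|A[\rho_n-\iota]/s_n-\dot A(v_{\rho_n}/s_n)\big\|\le\int\varpi(|y-x|)\,|\xi|\,d\rho_n\to0 .$$
The operator $\dot A$ is Hilbert–Schmidt, so it turns weak convergence into norm convergence. ∎

**Proof of Proposition 2.** Apply (7) and Lemma 3(ii) to flow plans. This gives $\lambda\|v\|^2\le M(v,v)\le L^2\|v\|^2$ on $\mathcal V$, and hence the equivalence of norms. The second form in (2) is symmetric and compact, so $T$ is self-adjoint and compact. By symmetry of $c$,
$$\begin{aligned}\langle(I-T)v,v\rangle_*&=\tfrac12\iint w\,\big(\nabla_1c\cdot v(x)+\nabla_2c\cdot v(x')\big)^2,\\ \langle(I+T)v,v\rangle_*&=\tfrac12\iint w\,\big(\nabla_1c\cdot v(x)-\nabla_2c\cdot v(x')\big)^2+\|\dot Av\|^2.\end{aligned} \tag{10}$$
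These identities locate the spectrum and identify $\ker(I-T)$.

Under (H3)(i), take $\chi=\sigma_s^v-\iota$. Lemma 3 gives $Q(\chi,\chi)=2s^2N(v,v)+o(s^2)$, and therefore $2N(v,v)\le\|\dot Av\|^2$. Thus $T\ge0$.

Under (H3)(ii), suppose $Tv=-v$. By (10) and Lemma 2(ii), $Q(\sigma_s^v,\sigma_{-s}^v)=0$. By continuity, $c(y,y')=c(x,x')$ throughout the product of the two supports. Applying this to $(\gamma(0),\gamma(s))$ and $(\gamma(0),\gamma(-s))$ gives $c(\gamma(s),\gamma(-s))=0$. Hence $\gamma(s)=\gamma(-s)$ almost surely, and Lemma 2(i) forces $v=0$. ∎

**Proof of Theorem 1.** We first show that every $\zeta$-step satisfies
$$\delta(\pi^+)\le C(\delta(\pi)+\zeta). \tag{11}$$
Minkowski's inequality gives $e(\pi^+)^{1/2}\le Q(\pi^+,\pi)^{1/2}+L\delta(\pi)$. Also,
$$Q(\pi^+,\pi)^{1/2}\le J_\pi(\iota)^{1/2}+\zeta\le C\delta(\pi)+\zeta .$$
Together with (7), these prove (11).

By (11), every subsequence of $\pi_n^+$ has a further subsequence with some weak tangent $v\in\mathcal V$. Define
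$$j(v)=M(v,v)+2N(v,u)+\tfrac12\|\dot A(v-u)\|^2 .$$
By (2), $j(v)=j(Tu)+\|v-Tu\|_*^2$. Lemma 3 yields
$$\frac{J_{\pi_n}(\pi_n^+)-e(\pi_n)}{s_n^2}\ge j(v)+\lambda\int|\xi-v|^2d\pi_n^+-o(1),\qquad \frac{J_{\pi_n}(\sigma_{s_n}^{Tu})-e(\pi_n)}{s_n^2}\to j(Tu).$$
Since $J_{\pi_n}(\sigma^{Tu}_{s_n})=O(s_n^2)$, the step condition gives $J_{\pi_n}(\pi_n^+)\le J_{\pi_n}(\sigma_{s_n}^{Tu})+o(s_n^2)$. Hence
$$\|v-Tu\|_*^2+\lambda\limsup_n\int|\xi-v|^2d\pi_n^+\le0 .$$
So $v=Tu$ and the tangent is strong. As the subsequence was arbitrary, the whole sequence has strong tangent $Tu$. ∎

### A.3 Proofs of Section 4

Here $K=1$. We begin with three observations.

**Plans of zero distortion are isometries.** By (H2), $D(y,y')=\|c(y,\cdot)-c(y',\cdot)\|_{L^2(\alpha)}$ is a metric on $\mathcal X$ equivalent to the Euclidean one. The group $G$ is a closed subgroup of the isometry group of $(\mathcal X,D)$, so it is compact for uniform convergence.

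If $\operatorname{dis}(\pi)=0$, then $c(y,y')=c(x,x')$ on $(\operatorname{supp}\pi)^2$. Integrating against $\pi$ gives $D(y_1,y_2)=D(x_1,x_2)$ for all $(x_1,y_1),(x_2,y_2)\in\operatorname{supp}\pi$. Both projections of the support equal $\mathcal X$, so the support is the graph of an element of $G$. By Lemma 2, every $z\in\mathcal Z$ therefore yields isometries $S_s^z\in G$ with
$$\|S_s^z-\mathrm{id}-sz\|=o(s). \tag{12}$$

**Small distortion forces a sliding tangent.** Suppose $\pi_n$ has weak tangent $u$ and $\operatorname{dis}(\pi_n)=o(s_n)$. Lemma 3 gives
$$M(u,u)+N(u,u)+\lambda\limsup_n\int|\xi-u|^2d\pi_n\le0 .$$
The first two terms sum to $\langle(I-T)u,u\rangle_*\ge0$. Hence
$$u\in\mathcal Z,\quad\text{and the tangent is strong}. \tag{13}$$

**Relabeling the source.** For $S\in G$, the map $\pi\mapsto(S,\mathrm{id})_\#\pi$ is a bijection of $\Pi$ that preserves $Q$ and $\operatorname{dist}$. It turns steps for $A$ into steps for $A_S$, and it preserves (H3).

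Section A.2 only differentiates the features in $y$, so it applies to $A_S$. The constant in (11) is uniform in $S$, which gives
$$\operatorname{dist}(\pi^+)\le C(\operatorname{dist}(\pi)+\zeta). \tag{14}$$
If $S_n\to S$, then $\dot A_{S_n}\to\dot A_S$ in norm, and the remainder in Lemma 3(iii) is uniform. Theorem 1 thus remains valid, with limit operator $T_S$, when the $n$-th step uses $A_{S_n}$.

**Proof of Theorem 2.** The Lipschitz bound gives $\operatorname{dis}(\pi)\le2L\operatorname{dist}(\pi)$.

If the other inequality fails, there are plans with $s_n=\operatorname{dist}(\pi_n)>0$ and $\operatorname{dis}(\pi_n)\le s_n/n$. Every weak limit point has zero distortion and is therefore an isometry, so $s_n\to0$. Relabel so that $\delta(\pi_n)=s_n$, and extract a weak tangent $u$.

By (13), $u\in\mathcal Z$ and the tangent is strong. By (12), $\int|y-S_{s_n}^ux|^2d\pi_n=o(s_n^2)$. This contradicts the definition of $s_n$. ∎

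**Proof of Theorem 3.** *The spectral gap.* Proposition 2 gives $\theta_S<1$ for each $S$. Both forms in (2) depend continuously on $S$ in operator norm. By the min–max principle, so do the ordered eigenvalues of $T_S$. The multiplicity of the eigenvalue $1$ is always $\dim\mathcal Z$. Hence $\theta_S$ is continuous on the compact group $G$, and $\theta_*<1$.

Let $P_S$ be the orthogonal projection onto $\mathcal Z$ for the inner product associated with $A_S$. The corresponding norms are uniformly equivalent to the $L^2$ norm, so
$$\|T_S^\ell u-P_Su\|\le C_1\theta_*^\ell\|u\|\qquad(S\in G,\ u\in\mathcal V,\ \ell\ge1).$$
Fix $\ell$ such that $C_1\theta_*^\ell<\theta^\ell$.

*Contraction over $\ell$ steps.* We claim that there are $r_0,C_0>0$ such that every sequence of $\zeta$-steps with $\operatorname{dist}(\pi_0)\le r_0$ satisfies
$$\operatorname{dist}(\pi_\ell)\le\theta^\ell\operatorname{dist}(\pi_0)+C_0\zeta. \tag{15}$$
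Otherwise, there are sequences of $\zeta_n$-steps with
$$s_n=\operatorname{dist}(\pi_0^n)\le1/n,\qquad\operatorname{dist}(\pi_\ell^n)>\theta^\ell s_n+n\zeta_n .$$
By (14), $\operatorname{dist}(\pi_\ell^n)\le C(s_n+\zeta_n)$. Hence $s_n>0$ for large $n$, and $\zeta_n=o(s_n)$.

Relabel each sequence by an $S_n$ attaining $\operatorname{dist}(\pi_0^n)$. Along a subsequence, $S_n\to S$ and $\pi_0^n$ has a weak tangent $u$ with $\|u\|\le1$. Applying Theorem 1 $\ell$ times shows that $\pi_\ell^n$ has strong tangent $T_S^\ell u$. Comparing with the isometries (12) for $z=P_Su$ gives
$$\limsup_n\frac{\operatorname{dist}(\pi_\ell^n)}{s_n}\le\|T_S^\ell u-P_Su\|<\theta^\ell ,$$
a contradiction. This proves (15).

*Iteration.* If $C_0\zeta\le(1-\theta^\ell)r_0$, the condition $\operatorname{dist}\le r_0$ persists at all multiples of $\ell$. Iterating (15), and using (14) for the intermediate steps, gives
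$$\operatorname{dist}(\pi_t)\le C(\theta^t\operatorname{dist}(\pi_0)+\zeta).$$
By Lemma 1 we may take $\zeta=C\bar\eta$. By Lemma 1 and Theorem 2,
$$\operatorname{dist}(\pi_0)\le C(\operatorname{dis}(\tilde\pi_0)+2\eta),\qquad\operatorname{dis}(\tilde\pi_t)\le C\operatorname{dist}(\pi_t)+2\eta .$$
For $r$ small enough, this proves (3).

*Optimality.* Let $0<\theta<\theta_*$. Choose $S$ with $\theta_S>\theta$, and relabel by $S$. Let $u\notin\mathcal Z$ be an eigenvector of $T_S$ with eigenvalue $\pm\theta_S$. Start exact steps from $\sigma_{s_n}^u$, whose distortion is at most $Cs_n$. After $\ell$ steps, the strong tangent is $T_S^\ell u$.

Let $S_n'$ attain $\operatorname{dist}(\pi_\ell^n)$. Then $\|S_n'-\mathrm{id}\|=O(s_n)$, and by (13) every weak tangent of the graphs of $S_n'$ lies in $\mathcal Z$. Jensen's inequality gives
$$\liminf_n\frac{\operatorname{dist}(\pi_\ell^n)}{s_n}\ge\theta_S^\ell\inf_{z\in\mathcal Z}\|u-z\| .$$
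For large $\ell$, this contradicts (3) with $\bar\eta=0$. ∎

**Proof of Theorem 4.** Let $r$ be given by Theorem 3, and let $s\in(0,1)$ be fixed below. Lift the landmarks independently through $\gamma_X$ and $\gamma_Y$. This gives independent pairs $(x_j,y_j)\sim\alpha\otimes\alpha$. Consider the event
$$W_1\Big(\frac1m\sum_j\delta_{x_j},\alpha\Big)\le s\qquad\text{and}\qquad|x_j-y_j|\le s\ \text{ for all }j. \tag{16}$$
For large $m$ it has positive probability, by the law of large numbers and because every ball centered in $\mathcal X$ has positive mass. Call this probability $2p_0$. Both $m$ and $p_0$ depend only on $\alpha$ and $s$.

The landmark noise
$$Z=\frac1m\sum_j\Big[\int\big(\tilde c_X(\tilde x,\tilde x_j)-c(x,x_j)\big)^2d\gamma_X+\int\big(\tilde c_Y(\tilde y,\tilde y_j)-c(y,y_j)\big)^2d\gamma_Y\Big]$$
has mean at most $2\eta^2$. By Markov's inequality, with probability at least $p_0$, both (16) and $Z\le2\eta^2/p_0$ hold. We work on this event.

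Let $F(\tilde\rho)$ be the integral of (4) against $\tilde\rho$. The functions $z\mapsto(c(x,z)-c(y,z))^2$ are uniformly Lipschitz on $\mathcal X$. Hence any corresponding plans satisfy
$$|F(\tilde\rho)^{1/2}-e(\rho)^{1/2}|\le\sqrt{2Z}+Ls+C\sqrt s .$$
Compare $\tilde\pi_0$ with the block approximation of $\iota$ from the proof of Lemma 1. Using (7), we obtain
$$\delta(\pi_0)\le C\big(\sqrt s+\bar\eta/\sqrt{p_0}\big),$$
with $C$ independent of $s$.

Choose $s$ small, and then $\eta_0\in(0,r]$ small, so that $\operatorname{dis}(\tilde\pi_0)\le2L\delta(\pi_0)+2\eta\le r$ whenever $\bar\eta\le\eta_0$. Theorem 3 then applies.

If $\bar\eta>\eta_0$, every plan satisfies the claimed bound, since
$$\operatorname{dis}(\tilde\pi)+\operatorname{dist}(\pi)\le(2L+1)\operatorname{diam}\mathcal X+2\eta\le C\bar\eta. \qquad ∎$$

### A.4 Proofs of Section 5

**Proof of Theorem 5.** For a radial cost with $f'>0$, the sliding condition reads
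$$(x-x')\cdot(v(x)-v(x'))=0 \tag{17}$$
for almost every pair in the same fragment. Rigid fields satisfy it.

Conversely, fix a fragment. By Fubini's theorem, we can choose affinely independent points $z_0,\dots,z_d$ in it such that (17) holds between any two of them, and between each of them and almost every $x$ in the fragment. Let $\omega$ be the affine interpolant of $v$ at these points. The quadratic form of $\nabla\omega$ vanishes on all edges of the simplex, so $\omega$ is rigid. For almost every $x$, the vector $(v-\omega)(x)$ is orthogonal to every $x-z_j$, hence to every $z_j-z_0$. It is therefore zero.

(i) Proposition 2 gives $\|T\|<1$. Repeat the contraction and iteration steps in the proof of Theorem 3, with $\delta$ in place of $\operatorname{dist}$, no relabeling, and $P_S=0$. These steps then use only (11), Theorem 1 and Lemma 1, all of which hold for every $K$. Note that the argument needs only $\|T\|<1$.

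(ii) Take $v\in\mathcal Z$ with $\|v\|=1$. Since $Tv=v$, Theorem 1 shows that any fixed number $t$ of exact steps from $\sigma_s^v$ leaves $\delta=s+o(s)$. Estimate (5) would then give $1\le C\theta^t$ for all $t$, which is false.

On each fragment, let $R_s$ be the time-$s$ flow of the rigid field that agrees with $v$ there. Then $\|R_s-\mathrm{id}-sv\|=O(s^2)$. Lemma 2(i) gives
$$W_2\big((R_s)_\#\alpha,\alpha\big)\le\|R_s(\gamma(0))-\gamma(s)\|_{L^2}=o(s). \qquad ∎$$

In the rest of this section, the fracture is $\kappa$-interlocking and all norms are taken with respect to Lebesgue measure. The constants in the next two lemmas depend only on $d$ and $\kappa$.

**Lemma 4 (One fragment).** *For $1\le k\le K$ and $v\in L^2(C_k;\mathbb R^d)$,*
$$\begin{aligned}h^{d+2}\min_{\omega\text{ rigid}}\int_{C_k}|v-\omega|^2&\le C\iint_{C_k\times C_k}\big((x-x')\cdot(v(x)-v(x'))\big)^2,\\ h^{d+2}\int_{C_k}|v|^2&\le C\iint_{C_k\times C_k}\big((x-x')\cdot(v(x)+v(x'))\big)^2.\end{aligned}$$

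*Proof.* Translate and rescale so that $B=B(0,\kappa)\subset C_k\subset B(0,1)$. For all $x,p\in\mathbb R^d$,
$$|p|^2\le C\int_B((x-x')\cdot p)^2dx'. \tag{18}$$

First restrict both double integrals to $B\times B$. By (18), each is a nonnegative form on $L^2(B)$ that is the sum of a coercive form and a finite-rank form. Each is therefore coercive modulo its kernel.

The first kernel consists of the rigid fields, as shown after (17). If $v$ is in the second kernel, then $(x-z_j)\cdot v(x)=-(x-z_j)\cdot v(z_j)$ almost everywhere, for suitable affinely independent $z_0,\dots,z_d$. Subtracting these relations shows that $v$ is affine. The identity $(x-x')\cdot(v(x)+v(x'))=0$ then holds everywhere. Dividing by $|x-x'|$ and letting $x'\to x$ gives $v=0$.

Subtract from $v$ the kernel element closest to it on $B$, extended affinely to $C_k$. This leaves the integrand unchanged, and $\int_B|v|^2$ is now bounded by a multiple of the double integral. For $x\in C_k$, (18) gives
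$$|v(x)|^2\le C\int_B\big((x-x')\cdot(v(x)\mp v(x'))\big)^2dx'+C\int_B|v|^2 .$$
Integrate over $C_k$ and undo the scaling. ∎

The next estimate is related to the piecewise Korn inequalities of Brenner (2004). Here the jumps are controlled by incompressibility and the locks.

**Lemma 5 (The whole assembly).** *Let $v\in\mathcal V$, and let $\omega=\sum_{k\ge1}\mathbf 1_{C_k}\omega_k$ with each $\omega_k$ rigid. Then $\|v\|\le Ch^{-1}\|v-\omega\|$.*

*Proof.* Extend $v$ by zero, so that it is divergence-free on $\mathbb R^d$. Set $\omega_0=0$ and $f=v-\omega$.

Let $U$ be a lock between $C_j$ and $C_k$, and let $\varphi\in C_c^\infty(U)$. Since $\omega_j$ is also divergence-free,
$$0=\int v\cdot\nabla\varphi=\int f\cdot\nabla\varphi+\int_{C_k}(\omega_k-\omega_j)\cdot\nabla\varphi .$$
By (6), $\|\omega_k-\omega_j\|_{L^2(U)}\le\kappa^{-1}\|f\|_{L^2(U)}$.

Define $g(x)^2=h^{-d}\int_{B(x,h/\kappa)}|f|^2$, so that $\|g\|_{L^2(\mathbb R^d)}\le C\|f\|$. The supremum of an affine field on $B(x,h/\kappa)$ is at most $Ch^{-d/2}$ times its $L^2$ norm on any sub-ball of radius at least $\kappa h$. Summing along a chain of locks gives
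$$\sup_{B(x,h)}|\omega-\omega_k|\le Cg(x)\qquad\text{for }x\in C_k,\ 0\le k\le K. \tag{19}$$

Let $\bar\omega$ be the convolution of $\omega$ with a standard even mollifier supported in $B(0,h)$. Convolution leaves each $\omega_k$ unchanged, and $\nabla\omega_k$ is skew. Thus (19) implies
$$|\bar\omega-\omega|\le Cg,\qquad|\operatorname{sym}\nabla\bar\omega|\le Cg/h .$$

The field $\bar\omega$ is smooth and supported in $B(0,1/\kappa+1)$. Poincaré's inequality and Korn's first inequality, $\|\nabla\bar\omega\|^2\le2\|\operatorname{sym}\nabla\bar\omega\|^2$, give $\|\bar\omega\|\le Ch^{-1}\|f\|$. We conclude from $v=f+(\omega-\bar\omega)+\bar\omega$. ∎

**Proof of Theorem 6.** Here $\nabla_1c=-\nabla_2c=2(x-x')$. By (18) and the size bounds on the fragments,
$$M(v,v)\asymp h^{d+2}\|v\|^2 .$$
Write $q(v)=\langle(I-T)v,v\rangle_*$, which does not depend on $A$. By (10) and Lemmas 4 and 5, every $v\in\mathcal V$ satisfies
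$$q(v)\ge C^{-1}h^{d+4}\|v\|^2,\qquad\langle(I+T)v,v\rangle_*\ge C^{-1}\|v\|_*^2. \tag{20}$$
Hence $\mathcal Z=\{0\}$ and $\|T\|<1$ for every $A$, which gives (5). The spectrum of $T$ is also bounded away from $-1$ uniformly. It remains to estimate $\inf_v q(v)/\|v\|_*^2$.

Since $d\ge2$, there is a nonzero smooth divergence-free field supported in a ball of radius $\kappa$. Fix one, and let $v_0$ be a translate supported in $\mathcal X$. Within a fragment, $|(x-x')\cdot(v_0(x)-v_0(x'))|\le Ch^2$. Since $\iint w\le Ch^d$,
$$q(v_0)\le Ch^{d+4}. \tag{21}$$

(i) For every $A$, we have $\|v_0\|_*^2\ge M(v_0,v_0)\ge C^{-1}h^{d+2}$, so (21) gives $1-\theta_*\le Ch^2$. For $A=0$, (20) gives $1-\theta_*\ge C^{-1}h^2$.

(ii) Applying the Cauchy–Schwarz inequality on each fragment gives $\|\dot Av\|^2\le Ch^d\|v\|^2$. Thus $\|v\|_*^2\le Ch^d\|v\|^2$, and (20) gives $1-\theta_*\ge C^{-1}h^4$.

For the reverse bound, let $H(x)=2(v_0(x)x^\top+xv_0(x)^\top)$. The blocks $2yy^\top$ give
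$$\|\dot Av_0\|^2\ge\sum_k\Big|\int_{C_k}H\Big|^2\ge C^{-1}h^d\Big(\int|H|^2-Ch\Big),$$
because $H$ is bounded and Lipschitz, and $|C_k|\ge C^{-1}h^d$.

Now $|H|^2\ge8|x|^2|v_0|^2$, and the integral of the right side is bounded below uniformly over translates of $v_0$. For small $h$ we therefore have $\|v_0\|_*^2\ge C^{-1}h^d$, and (21) gives $1-\theta_*\le Ch^4$. For $h$ bounded below, this inequality is trivial.

Since $K\asymp h^{-d}$, both statements follow. ∎
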